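\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fact}[2]{\smallskip\noindent(#1) \emph{#2}\par\smallskip}

\title{Pair rationality, top trading cycles, and Hamiltonian cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategy-proofness, individual rationality, and pair rationality characterize top trading cycles (TTC) on the unrestricted and single-dipped domains, but not on the single-peaked domain \citep{EYa,EYb}. We study general domains of strict preferences common to all agents. We show that these axioms characterize TTC wherever Ma's efficiency-based axioms do, and on further domains. We then give an exact criterion for dense domains, in which each object can share the top two positions with at least $95\%$ of the objects and the next two positions are then free. On such a domain, the characterization fails if and only if all agents, or all but one, can be arranged in a cycle in which nobody can rank her successor's endowment first and her predecessor's second. Deciding whether the characterization holds is coNP-complete on dense domains, and hence coNP-hard in general.
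\end{abstract}

\section{Introduction}

In object reallocation, it can take the whole market to block an allocation. Even so, \citet{EYa} prove that when preferences are unrestricted, a strategy-proof rule that protects individuals and pairs must protect every coalition: strategy-proofness (SP), individual rationality (IR), and pair rationality (PR) single out top trading cycles (TTC).\footnote{TTC is due to Gale and appears in \citet{SS}. With SP imposed on one side only, the same axioms characterize deferred acceptance in the marriage problem \citep{AB}.} In a companion paper, \citet{EYb} find that this conclusion is lost under single-peakedness and retained, even without SP, under single-dippedness.

We ask which property of a domain decides the matter. Throughout, preferences are strict and all agents share one domain. We first give a general construction of rules other than TTC (Proposition~\ref{prop:rule}). It shows, for instance, that the characterization fails whenever every object can be ranked first but some three objects cannot be ranked in every order (Corollary~\ref{cor:triple}). In the other direction, the characterization holds on every domain on which SP, IR, and Pareto efficiency characterize TTC (Theorem~\ref{thm:toptwo}).

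Our main result locates the exact boundary among \emph{dense} domains. In these, each object can share the top two positions with at least $95\%$ of the objects, with any third and fourth choices. Call a cycle of agents \emph{unguarded} if the domain allows none of its members to rank her successor's endowment first and her predecessor's second. On a dense domain with $n$ agents, the axioms characterize TTC if and only if there is no unguarded cycle with $n$ or $n-1$ members (Theorem~\ref{thm:dense}). Shorter unguarded cycles give the designer no freedom, because the incentives of two agents outside a cycle force its execution. The obstruction is thus a Hamiltonian one, and deciding whether the characterization holds on a dense domain is coNP-complete (Corollary~\ref{cor:hard}). On dense domains the obstruction disappears if triples are also protected, or if pair efficiency is added (Proposition~\ref{prop:more}).

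The closest work concerns efficiency. On the unrestricted domain, TTC is characterized by SP and IR together with Pareto efficiency \citep{Ma} or pair efficiency \citep{Ekici}. \citet{GT} prove that each of these characterizations holds on a domain exactly when it satisfies their top-two condition. On a dense domain, therefore, a single ordered pair of objects that cannot be ranked first and second destroys them, whereas it takes at least $n-1$ such pairs to destroy the characterization by PR. In a model that restricts who may trade with whom but leaves preferences over permitted options free, \citet{EYc} tie uniqueness to the absence of even holes in the exchange graph. In our model every trade is feasible, but an agent may be unable to declare an object unacceptable, so agents outside a cycle cannot be ignored. We do not obtain an exact criterion for arbitrary domains. Corollary~\ref{cor:hard} shows that none can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

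\section{Model}

There is a set $N$ of $n$ agents, each of whom owns one object. We give an agent and her endowment the same name, so $N$ is also the set of objects. A \emph{domain} $\D$ is a nonempty set of strict orders on $N$. Agent $i$ reports $P_i\in\D$, with weak counterpart $R_i$. A \emph{rule} $\phi$ maps each profile $P\in\D^n$ to a bijection from agents to objects, and $\phi_i(P)$ is the object that $i$ receives. We write $[b,c]$ for any preference in $\D$ that ranks $b$ first and $c$ second, and similarly for longer lists. For $S\subseteq N$, the domain $\D|_S$ consists of the restrictions to $S$ of the orders in $\D$.

A rule satisfies \emph{SP} if $\phi_i(P)\,R_i\,\phi_i(P_i',P_{-i})$ for all $P$, $i$, and $P'_i\in\D$. It satisfies \emph{IR} if $\phi_i(P)\,R_i\,i$ for all $P$ and $i$. It satisfies \emph{PR} if at no profile are there distinct $i,j$ with $j\,P_i\,\phi_i(P)$ and $i\,R_j\,\phi_j(P)$.

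An agent's \emph{menu} is the set of objects she can obtain by varying her own report. It depends only on the other reports, and SP says that she receives its best element. PR has the following immediate consequence.

\fact{R}{If $j\ne i$ ranks $i$ first, then $i$ receives $j$ or an object she prefers to $j$. If she receives $j$, then $j$ receives $i$.}

A \emph{cycle} is a cyclically ordered set of agents. We write $b^+$ and $b^-$ for the successor and predecessor of a member $b$. A cycle is \emph{executed} if each member receives her successor, and it is a \emph{top cycle} at $P$ if each member ranks her successor first. Disjoint cycles $C_1,\dots,C_j$ form a \emph{trading sequence} at $P$ if each member of each cycle ranks her successor first among the objects outside the earlier cycles. Every trading sequence extends to a complete one, which covers $N$. \emph{TTC} executes the cycles of a complete trading sequence, and its outcome does not depend on the sequence chosen. It satisfies SP \citep{Roth}, and it satisfies IR and PR because no coalition can block its outcome \citep{RP}.

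Given a rule and a cycle, we say that an object $b$ of the cycle is \emph{denied} at $P$ if it is not in the menu of $b^-$. A denied object $b$ stays denied when $b^-$ changes her report.

\section{Results}

We begin with a construction. Let $C$ be a cycle that contains every agent except possibly one, the \emph{outsider} $x$. Define a directed graph $\Gamma$ on $N$ as follows. For $b\in C$, there is an arc $b\to c$ if $\D$ contains a preference $[b,c]$. The outsider, if there is one, has an arc to every member of $C$.

\begin{proposition}\label{prop:rule}
Let $C$ be a cycle with at least $\max\{3,n-1\}$ members, each of which is ranked first by some preference in $\D$. Suppose that for no $b\in C$ does a simple directed cycle of $\Gamma$ contain both the arc $b^+\to b^-$ and the vertex $b$. Then some rule satisfying SP, IR, and PR leaves $C$ unexecuted at a profile at which it is a top cycle.\footnote{With three single-peaked agents, the rule below treats $C$ as the rule of \citet{EYb} does. Its single-cycle requirement is similar in spirit to the exclusion of closed groups in the construction of \citet{GT}, whose rule violates PR.}
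\end{proposition}

\begin{proof}
Fix a strongly connected component $W$ of $\Gamma$ that no arc leaves. Call a profile \emph{eligible} if $C$ is a top cycle and the outsider, if any, ranks a member of $C$ first. At an eligible profile, let $f(b)$ be the second choice of $b^-$ for $b\in C$, and let $f(x)$ be the first choice of $x$. Then $f$ maps $W$ into $W$ and has no fixed point. Call the profile \emph{special} if $f$ has exactly one cycle in $W$, and denote that cycle by $K$.

At a special profile, start from the TTC allocation, which gives each $b\in C$ to $b^-$ and gives $x$ to herself. For each $b\in K$, give the holder of $b$ the object $f(b)$ instead. At all other profiles, use TTC. Since $K$ meets $C$, the cycle $C$ is unexecuted at special profiles. Such profiles exist: fix a vertex of $W$ and let $f$ follow shortest paths to it from the other vertices of $W$.

Say that $b\in W$ is a \emph{root} if iterating $f$ from any other vertex of $W$ leads to $b$. This condition does not involve $f(b)$. At an eligible profile, $b$ is a root exactly when the profile is special and $b\in K$.

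\head{Strategy-proofness.}
Fix an agent and the other reports. If none of her reports makes the profile eligible, she faces TTC. Suppose that one does.

If she is $b^-\in C$, then following first choices from any other agent leads to her. A report with first choice $c\neq b$ therefore gives her $c$, through TTC. If $b$ is not a root, every report with first choice $b$ gives her $b$. If $b$ is a root, every such report gives her the reported second choice, and no report at all gives her $b$. In each case truth is optimal.

If she is the outsider, then either $x$ is a root and she always receives her reported first choice, or it is not and she always keeps $x$.

\head{Individual rationality.}
At a special profile, each member of $C$ receives her first or second choice, and her endowment is not her first choice. The outsider receives her first choice or her endowment.

\head{Pair rationality.}
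Suppose that $j\,P_i\,\phi_i(P)$ and $i\,R_j\,\phi_j(P)$ at a special profile. If $i=x$, then $x$ misses her first choice and so keeps her endowment. But $j$ weakly prefers only $j^+$ and $\phi_j(P)$ to $\phi_j(P)$, and neither is $x$. Hence $i\in C$, which forces $j=i^+$ and $j\in K$. Since $|C|\ge3$, we have $i\ne j^+$, so $j$ receives $i$. Thus $K$ contains the arc $j^+\to j^-$ as well as $j$, contrary to the hypothesis.
\end{proof}

\begin{corollary}\label{cor:triple}
Suppose that every object is ranked first by some preference in $\D$, and that $\D|_S$ omits one of the six orders for some three-element set $S$. Then a rule other than TTC satisfies SP, IR, and PR.
\end{corollary}

\begin{proof}
Say that $p\succ q\succ t$ is omitted. Proposition~\ref{prop:rule} applies to $\D|_S$ and the cycle $(p,q,t)$, because the only directed cycle it excludes is $p\to q\to t\to p$, and the arc $p\to q$ is absent.

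Now restore the other agents one at a time, using the device of \citet{EYb}. If the new agent ranks her endowment first, she keeps it and the previous rule is applied to the others' restricted preferences. Otherwise TTC is applied. The new agent always receives her TTC assignment, and nobody else affects which rule is used, so SP holds. IR is clear. PR holds because an agent who keeps her favorite object belongs to no blocking pair. The extended rule differs from TTC because the new agent can rank her endowment first.
\end{proof}

For $n\ge3$, the corollary covers the single-peaked domain on a line or on any tree. We turn to uniqueness. Following \citet{GT}, say that $\D$ satisfies the \emph{top-two condition within $S$} if any two objects that can each be ranked first in $\D|_S$ can be ranked first and second in $\D|_S$, in either order. They prove that SP, IR, and Pareto efficiency characterize TTC if and only if this holds within every $S\subseteq N$. PR requires less.

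\begin{theorem}\label{thm:toptwo}
Suppose that $\D$ satisfies the top-two condition within every $S$ such that at least three objects can be ranked first in $\D|_S$. Then TTC is the unique rule satisfying SP, IR, and PR.
\end{theorem}

\begin{proof}
Let $\phi$ satisfy the axioms. We first show that it executes every top cycle. If not, take a shortest cycle $C$ that is an unexecuted top cycle at some profile.\footnote{The use of a shortest unexecuted cycle goes back to \citet{Ekici}. Reports that rank the successor first and the predecessor second are used by \citet{EYa} to force odd cycles.} By IR and PR, $|C|\ge3$, so $[b,c]$ is available for all distinct $b,c\in C$. The menu of $b^-$ contains every $c\in C\setminus\{b\}$, since ranking $c$ first creates a shorter top cycle. Hence, if $b$ is denied and $b^-$ switches to $[b,c]$, she receives $c$, and $c$ becomes denied.

Let $p$ be a denied object, $q=p^+$, and $t=q^+$. Switch $p^-$ to $[p,q]$, then $p$ to $[q,t]$, and then $q$ to $[t,p]$. At the final profile $q$ receives $p$, so $p^-$ receives $q$. But (R) requires that $p$ receive $q$, a contradiction.

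Now fix a profile $P$ and a top cycle $C$, and hold $P_C$ fixed. For each $i\notin C$, choose an extension in $\D$ of each order in $\D|_{N\setminus C}$, using $P_i$ for its own restriction. Through these extensions, $\phi$ induces a rule on $N\setminus C$ that satisfies the axioms. The hypothesis passes to $\D|_{N\setminus C}$, so by induction on $n$ that rule is TTC. Hence $\phi(P)$ is the TTC allocation.
\end{proof}

We now determine exactly which top pairs can be missing from a rich domain. Two distinct objects $b,c$ are \emph{compatible} if every list of four distinct objects that starts with $b,c$ or with $c,b$ is the beginning of some preference in $\D$. No object is compatible with itself. The domain is \emph{dense} if every object is compatible with at least $19n/20$ objects, which requires $n\ge20$. We have not tried to optimize the constant. A cycle is \emph{unguarded} if $\D$ contains no preference $[b^+,b^-]$ for any member $b$.

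\begin{theorem}\label{thm:dense}
On a dense domain, TTC is the unique rule satisfying SP, IR, and PR if and only if there is no unguarded cycle with at least $n-1$ members. More precisely:
\begin{enumerate}
\item[(i)] A rule satisfying the axioms can differ from TTC only at profiles with an unguarded top cycle of at least $n-1$ members.
\item[(ii)] For each unguarded cycle with at least $n-1$ members, some rule satisfying the axioms leaves it unexecuted at a profile at which it is a top cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is a case of Proposition~\ref{prop:rule}. For (i), let $\phi$ satisfy the axioms, call a profile \emph{bad} if $\phi$ differs from TTC there, and suppose that a bad profile exists. Put $h=n/20$. Each object fails to be compatible with at most $h$ objects, itself included. If $h<2$, all pairs of distinct objects are compatible and Theorem~\ref{thm:toptwo} rules out bad profiles. So $h\ge2$.

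Steps 1--4 show that every top cycle at a bad profile has at least $n-1$ members. Step 5 shows that it is unguarded.

\head{Step 1: A minimal bad profile.}
Choose a bad profile $P^0$ and a complete trading sequence $C_1,C_2,\dots$ at it so that $(|C_1|,|C_2|,\dots)$ is lexicographically smallest. Let $k$ be the least index such that $C_1\cup\dots\cup C_k$ contains two compatible objects $e,e'$. The set $B=C_1\cup\dots\cup C_{k-1}$ contains no compatible pair, so $|B|\le h$.

Let $\ell\ge k$ be the largest index such that $C_{k+1},\dots,C_\ell$ are all singletons. Let $Y$ be the set of these singleton agents, and let $A=C_1\cup\dots\cup C_\ell$. Let $\K$ be the set of profiles at which $C_1,\dots,C_\ell$ is a trading sequence. ``Earlier'' always refers to this fixed sequence. A profile in $\K$ is \emph{failing} if one of $C_1,\dots,C_k$ is unexecuted. At any other profile in $\K$, IR makes the agents of $Y$, one after another, keep their endowments.

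\fact{F1}{Whenever $C_1,\dots,C_j$ is a trading sequence, the menu of each $i\in C_j$ contains $C_j\setminus\{i^+\}$.}

Ranking such an object first replaces $C_j$ by a shorter cycle through $i$. By minimality the new profile is not bad, so $i$ receives the object.

\fact{F2}{At every profile in $\K$, the agents of $A$ receive the objects of $A$.}

Otherwise some $z\notin A$ receives some $u\in A$. Let her report $[e,e',u,z]$, omitting $u$ if it is $e$ or $e'$. By SP she still receives an object of $A$. But the singleton $(z)$ can now follow $C_\ell$, so the new profile is bad. As $|C_{\ell+1}|\ge2$, this contradicts minimality.

\fact{F3}{The profile $P^0$ is failing.}

Hold $P^0_A$ fixed. By (F2), $\phi$ induces a rule on $N\setminus A$, as in the proof of Theorem~\ref{thm:toptwo}. The preferences $[e,e',z,z']$ show that any two objects can be ranked first and second in $\D|_{N\setminus A}$, so the induced rule is TTC. If $P^0$ were not failing, all agents would therefore receive their TTC assignments.

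\fact{F4}{Suppose that $v\in Y$ does not keep her endowment at a profile in $\K$, and that $c,w$ are compatible objects earlier than $v$. Then $v$ has a report with first choice $c$ that yields a failing profile in $\K$.}

By IR she receives an earlier object $u$. Let her report $[c,w,u,v]$, omitting $u$ if it is $c$ or $w$. The profile stays in $\K$, and by SP she still does not keep her endowment.

\head{Step 2: Moving a denial around a cycle.}
Let $C$ be one of $C_1,\dots,C_k$, with $|C|\ge3$. An \emph{adjustment} replaces the report of a member of $C$ by one that ranks her successor first. Adjustments preserve $\K$. For a set $\LL\subseteq\K$ closed under adjustments, call $(C,\LL)$ \emph{regular} if:
\begin{enumerate}
\item[(a)] at no profile in $\LL$ does a member of $C$ receive an object of an earlier cycle;
\item[(b)] from any profile in $\LL$ at which $C$ is unexecuted, any prescribed object of $C$ can be made denied by adjustments.
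\end{enumerate}
Under (a), an object $b\in C$ is denied at a profile in $\LL$ exactly when $b^-$ does not receive it.

\fact{F5}{Let $(C,\LL)$ be regular, let $C$ be unexecuted at $P\in\LL$, and let $v\notin C$ be compatible with three consecutive members $p,q,t$ of $C$. Then adjustments lead from $P$ to a profile at which a member of $C$ receives $v$.}

Suppose not, and make $p$ denied. Switch $p^-$ to $[p,v,q]$. By (F1) she receives $q$, so $q$ is denied. Switch $p$ to $[q,v,t]$, which makes $t$ denied, and then switch $q$ to $[t,v,p]$. Now $q$ receives $p$, so $p^-$ receives $q$. This contradicts (R).

\fact{F6}{If $|C_k|>4h$, then $(C_k,\K)$ is regular. If also $k>1$, then $C_k$ is executed throughout $\K$.}

For (a), suppose that $i\in C_k$ receives $c\in B$. Choose $w\in C_k\setminus\{i^+\}$ compatible with $c$. If $i$ reports $[c,w]$, she still receives $c$, while TTC gives her $w$ in a shorter cycle that replaces $C_k$. This contradicts minimality.

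For (b), let $b$ be denied and let $c$ be prescribed. Choose $w\in C_k$ compatible with both. Switch $b^-$ to $[b,w]$ and then $w^-$ to $[w,c]$. By (F1), first $w$ and then $c$ becomes denied.

Finally, if $k>1$, take $v\in B$. Since $|C_k|>3h$, it is compatible with some three consecutive members of $C_k$. By (a) and (F5), $C_k$ cannot be unexecuted at a profile in $\K$.

\head{Step 3: Recruiting agents outside the cycle.}
Suppose, toward a contradiction, that $|C_1|\le n-2$. We will find a regular pair $(C,\LL)$, consecutive members $p,q,t$ of $C$, and distinct objects $r,s,x,y$ with these properties:
\begin{itemize}
\item Each of $r,s,x,y$ is compatible with $p$, $q$, and $t$.
\item Both $x$ and $y$ lie in $Y$, and $r,s$ lie both in $C$ or both in $Y$. Those of the four that lie in $Y$ are called \emph{helpers}, and they are also compatible with $t^+$.
\item At some profile in $\LL$, the cycle $C$ is unexecuted and each helper ranks her \emph{target} first. The targets of $r,s,x,y$ are $q,t,t,p$, respectively.
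\end{itemize}

\emph{Case I: $k=1$ and $|C_1|>4h$.} Take $(C,\LL)=(C_1,\K)$, which is regular by (F6). There are two agents $x,y\notin C$ compatible with four consecutive members $p,q,t,t^+$. Indeed, if $|C|>8h$, any two agents outside $C$ exclude at most $8h$ choices of $p$. If $|C|\le8h$, any choice of $p$ excludes at most $4h$ of the $12h$ or more agents outside $C$. Choose distinct $r,s\in C$ compatible with $p,q,t$.

Start from $P^0$, where $C$ is unexecuted by (F3). By (F5), adjustments make a member of $C$ receive $x$, so $x\in Y$ by (F2). Apply (F4) with $c=t$ and $w=r$. Now $x$ ranks $t$ first, and $C$ is still unexecuted because $k=1$. Repeat this for $y$, with $c=p$.

\smallskip
\emph{Case II: otherwise.} Let $U$ be the union of those cycles among $C_1,\dots,C_k$ that are unexecuted at some profile in $\K$. By (F6), $|U|\le5h$.

A \emph{slot} consists of a target $c$ and a set $Q$ containing $c$. An agent of $Y$ \emph{fills} it at a profile if she ranks $c$ first and is compatible with every object of $Q$. For each cycle in $U$ with at least three members, create one slot $(c,\{c,c^+\})$ for each member $c$. Also fix consecutive members $p,q,t$ of that cycle, and create four \emph{helper slots} with targets $q,t,t,p$ and $Q=\{p,q,t,t^+\}$. In total there are at most $5h+4(h/3+1)\le9h$ slots.

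Failing profiles exist by (F3). Choose one, together with an assignment of distinct agents to slots that they fill, so that the number of filled slots is as large as possible. Let $F$ be the set of these agents. Let $\LL$ consist of the profiles in $\K$ at which each agent of $F$ ranks the target of her slot first. Let $C$ be the earliest cycle that is unexecuted at some profile in $\LL$. Then $C\subseteq U$ and (a) holds, so IR and PR give $|C|\ge3$.

\fact{F7}{If a slot $(c,Q)$ of $C$ is unfilled, some object $v\notin C$ is compatible with all of $Q$ and is received by no member of $C$ at any profile in $\LL$.}

At most $5h+9h+4h=18h$ objects lie in $U\cup F$ or fail to be compatible with some object of $Q$. Choose two of the remaining objects. If one is not in $Y$, it lies outside $A$ or in a cycle that is executed throughout $\K$, and it has the required property (in the first case by (F2)). Otherwise name them $w,v\in Y$, with $w$ earlier than $v$. If a member of $C$ received $v$ at a profile in $\LL$, then (F4) would give a failing profile with one more filled slot. This proves (F7).

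To verify (b), it suffices to move a denial from $b$ to $i=b^-$. If the slot $(i,\{i,b\})$ is filled by $v$, let $i$ report $[b,v]$. By (R), $v$ receives $i$. If it is unfilled, take $v$ from (F7) and let $i$ report $[b,v,i]$. By IR, she keeps $i$. Either way the object $i$ is denied. Thus $(C,\LL)$ is regular.

By (F5) and (F7), all four helper slots of $C$ are filled. Let $r,s,x,y$ be the agents who fill them. This completes Case II.

\smallskip
In both cases we can now simplify the helpers' reports, one at a time. For a helper $v$ with target $c$, make $c^+$ denied and let $c$ report $[c^+,v]$. By (R), $v$ receives $c$. Switch $v$ to $[c,v]$. The profile stays in $\LL$ and she still receives $c$, so $C$ remains unexecuted. Once this is done for all helpers, make $p$ denied.

\head{Step 4: Two outside agents yield a contradiction.}
Switch $p^-$ to $[p,r,q]$. If $r\in C$, she receives $r$; then switch $r^-$ to $[r,q]$, so that $r^-$ receives $q$. If $r\in Y$, then $r$ reports $[q,r]$, so $q$ goes to $p^-$ or to $r$. In both cases $q$ is denied. In the same way, switch $p$ to $[q,s,t]$ and, if $s\in C$, switch $s^-$ to $[s,t]$. Now $t$ is denied. Finally, switch $q$ to $[t,x,p]$. Call the resulting profile $P^1$.

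Put $\hat r=r^-$ and $\hat s=s^-$ if $r,s\in C$, and $\hat r=r$ and $\hat s=s$ otherwise. The agents $p^-,p,q,\hat r,\hat s,x,y$ are distinct. From here on we change only the reports of $p,q,x,y$, and $p,q$ continue to rank their successors first. We may leave $\K$, but (F1) continues to apply to $C$. By (F1) and IR, $\hat r$ always receives $q$ or $r$, $\hat s$ always receives $s$ or $t$, and $p^-$ always receives $p$, $q$, or $r$. Hence:
\begin{enumerate}
\item[($\alpha$)] At most one of the objects $p,q,r$ goes to an agent other than $p^-$ and $\hat r$.
\item[($\beta$)] If $p$ reports $[q,s,t]$ and does not receive $q$, then $t$ goes to $p$ or $\hat s$.
\item[($\gamma$)] If $q$ reports $[t,x,p]$ and does not receive $t$, then she receives $x$.
\end{enumerate}
For ($\gamma$), note that she would otherwise receive $p$, and (R) would give $q$ to $p$, contrary to ($\alpha$).

We compare the following profiles, which agree outside $\{p,x,y\}$.
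\[
\begin{array}{c|ccc}
 & p & x & y\\ \hline
P^1 & [q,s,t] & [t,x] & [p,y]\\
P^2 & [q,s,t] & [q,r,t] & [p,y]\\
P^3 & [q,y] & [q,r,y,x] & [p,r,x,y]\\
P^4 & [q,y] & [t,r,y,x] & [p,r,x,y]\\
P^5 & [q,s,t] & [t,r,y,x] & [p,y]
\end{array}
\]
Equal entries in a column denote the same preference.

At $P^1$, the object $t$ is denied. By ($\gamma$), $q$ receives $x$, so $x$ receives $t$ by IR. By SP, \emph{$x$ also receives $t$ at $P^5$}.

At $P^2$, SP gives $x$ one of $q,r,t$. If she receives $r$, then $p$ does not receive $q$ by ($\alpha$), so $q$ does not receive $t$ by ($\beta$). If she receives $t$, then again $q$ does not. In either case $q$ receives $x$ by ($\gamma$), and (R) gives $q$ to $x$, a contradiction. So $x$ receives $q$ at $P^2$.

Pass from $P^2$ to $P^3$ in three moves. First switch $x$. She still receives $q$, so $q$ is denied. Next switch $p$. By (R), $y$ receives $p$. Then switch $y$, who still receives $p$. At $P^3$, therefore, ($\alpha$) gives $q$ and $r$ to $p^-$ and $\hat r$, and (R) gives $y$ to $p$. Thus $x$ keeps her endowment, and her menu contains neither $r$ nor $y$. At $P^4$ she consequently receives $t$ or $x$.

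Suppose that $x$ receives $t$ at $P^4$. Then $t$ is denied. Switch $q$ to $[t,r,q]$. By IR she receives $r$ or $q$. By ($\alpha$), $p$ does not receive $q$, so by (R), $y$ receives $p$. The assignments of $q$ and $y$ together contradict ($\alpha$).

So $x$ keeps her endowment at $P^4$, although she prefers $y$. By PR, $y$ receives an object she prefers to $x$, namely $p$ or $r$. By ($\alpha$), $p$ does not receive $q$, so by (R), $y$ receives $p$. Switch $y$ back to $[p,y]$. She still receives $p$, so $q$ is denied by ($\alpha$). Switching $p$ back to $[q,s,t]$ leads to $P^5$ and leaves $q$ denied. By ($\beta$), $x$ does not receive $t$ at $P^5$, a contradiction.

Hence $|C_1|\ge n-1$. Any top cycle can begin a trading sequence, so by minimality every top cycle at every bad profile has at least $n-1$ members.

\head{Step 5: The long cycle is unguarded.}
Take any bad profile and its top cycle $C$. At most one agent lies outside $C$, so $C$ is unexecuted. For $b,c\in C$, call $b\to c$ a \emph{link} if $[b,c]$ is available and $c\notin\{b,b^+\}$. If $b^-$ ranks such a $c$ first, she creates a top cycle with at most $n-2$ members. Thus $c$ is in her menu whenever $C$ is a top cycle, and switching her to $[b,c]$ moves a denial from $b$ to $c$. For any $b,c\in C$, all but at most $2h+2$ members $w$ of $C$ give links $b\to w\to c$. Recall that $|C|\ge20h-1$.

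\fact{F8}{For every simple directed cycle of links, there is a profile at which $C$ is a top cycle and $b^-$ receives $c$ for each link $b\to c$ of that directed cycle.}

Move the denial onto the directed cycle, and then once around it. At the final profile its starting object is denied, so that object's predecessor takes the next object. The next object is then denied too, and so on around the directed cycle.

If $C$ were not unguarded, $[t,p]$ would be available for some consecutive members $p,q,t$, and $t\to p$ would be a link. Complete it to a simple cycle of links
\[
t\to p\to r\to q\to s\to t .
\]
At the profile given by (F8), $q$ receives $p$, while $p$ ranks $q$ first and receives $s$. This contradicts (R) and proves (i).
\end{proof}

An unguarded cycle with $m$ members requires $m$ distinct missing top pairs. So the characterization holds on every dense domain that lacks at most $n-2$ ordered top pairs. For example, let $n\ge40$ and exclude only the preferences that begin with $1,2$. Then SP, IR, and PR characterize TTC, whereas by the theorem of \citet{GT}, SP, IR, and Pareto efficiency do not.

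Some richness below the top two positions is needed for Theorem~\ref{thm:dense}. If we instead exclude all preferences that rank $1$ above $2$ and $2$ above $3$, the available top pairs are the same as in the example, but the characterization fails by Corollary~\ref{cor:triple}.

On a dense domain, the efficiency-based characterizations can be tested by checking that every ordered top pair occurs. The characterization by PR is much harder to test.

\begin{corollary}\label{cor:hard}
Given a dense domain as an explicit list of preferences, it is coNP-complete to decide whether TTC is the unique rule satisfying SP, IR, and PR.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dense}, non-uniqueness is always certified by an unguarded cycle with at least $n-1$ members, so the problem is in coNP. For hardness, recall that deciding whether a cubic graph has a Hamiltonian cycle is NP-complete \citep{GJT}.

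Given a cubic graph with $\nu\ge40$ vertices, let $H$ consist of two disjoint copies of it and one isolated vertex. Let $N$ be the vertex set of $H$, so that $n=2\nu+1>80$. For each list of four distinct objects whose first two are not adjacent in $H$, put into $\D$ one preference that begins with that list. There are at most $n^4$ such lists. Each object is compatible with at least $n-4$ objects, so $\D$ is dense.

A cycle with at least $n-1$ members is unguarded exactly when $b^-$ and $b^+$ are adjacent in $H$ for every member $b$. Such a cycle omits the isolated vertex and so has $2\nu$ members. Its members in odd positions then form a cycle of length $\nu$ in $H$, which is a Hamiltonian cycle of one copy. Conversely, interleaving Hamiltonian cycles of the two copies gives an unguarded cycle with $n-1$ members. Hence TTC is unique if and only if the given graph is not Hamiltonian.
\end{proof}

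Finally, either of two further requirements removes the Hamiltonian obstruction. A rule is \emph{pair efficient} if no two agents ever both prefer each other's assignments. It satisfies \emph{triple rationality} if no three agents can ever redistribute their endowments so that one is better off and none is worse off.

\begin{proposition}\label{prop:more}
On a dense domain, a rule that satisfies SP, IR, PR, and either pair efficiency or triple rationality is TTC.
\end{proposition}

\begin{proof}
Let a rule other than TTC satisfy SP, IR, and PR, and take $C$ as in Step 5 above. Applying (F8) to links $b\to w\to b$ gives a profile at which $b^-$ and $w^-$ receive each other's first choices. So pair efficiency fails.

Next fix consecutive members $p,q,t$. All but at most $2h+6$ members $j$ of $C$ are such that $j,j^+\notin\{p,q,t\}$ and both $t\to j$ and $j^+\to p$ are links. Choose one, and choose $w,r,s$ to complete a simple cycle of links
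\[
t\to j\to w\to j^+\to p\to r\to q\to s\to t .
\]
At the profile given by (F8), $q$ receives $j$, agent $j$ receives $p$, and $p$ misses her first choice $q$. Using their own endowments, these three agents can give $q$ to $p$ while leaving the other two assignments unchanged. So triple rationality fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alcalde and Barber\`a(1994)]{AB}
Alcalde, J., and S. Barber\`a (1994). Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory} 4, 417--435.

\bibitem[Ekici(2024)]{Ekici}
Ekici, \"O. (2024). Pair-efficient reallocation of indivisible objects. \emph{Theoretical Economics} 19, 551--564.

\bibitem[Ekici and Yenmez(2026a)]{EYa}
Ekici, \"O., and M. B. Yenmez (2026a). Minimally rational reallocation of objects. arXiv:2609.28174.

\bibitem[Ekici and Yenmez(2026b)]{EYb}
Ekici, \"O., and M. B. Yenmez (2026b). Pair rationality and top trading cycles on single-peaked and single-dipped domains. arXiv:2609.39163.

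\bibitem[Ekici and Yenmez(2026c)]{EYc}
Ekici, \"O., and M. B. Yenmez (2026c). Exchange rights and vacancy priorities. arXiv:2611.27684.

\bibitem[Garey et al.(1976)]{GJT}
Garey, M. R., D. S. Johnson, and R. E. Tarjan (1976). The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM Journal on Computing} 5, 704--714.

\bibitem[Goel and Tamura(2026)]{GT}
Goel, S., and Y. Tamura (2026). TTC domains. arXiv:2501.15422, version of November 2026.

\bibitem[Ma(1994)]{Ma}
Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory} 23, 75--83.

\bibitem[Roth(1982)]{Roth}
Roth, A. E. (1982). Incentive compatibility in a market with indivisible goods. \emph{Economics Letters} 9, 127--132.

\bibitem[Roth and Postlewaite(1977)]{RP}
Roth, A. E., and A. Postlewaite (1977). Weak versus strong domination in a market with indivisible goods. \emph{Journal of Mathematical Economics} 4, 131--137.

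\bibitem[Shapley and Scarf(1974)]{SS}
Shapley, L., and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1, 23--37.

\end{thebibliography}
\end{document}
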